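\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf The premium for dishonesty under sequential AUC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A forecaster who knows the probabilities of $n$ independent binary outcomes
  maximises the expected Area Under the Curve (AUC) by ranking them honestly,
  unless the outcomes are revealed one at a time. We determine what dishonesty
  is then worth, when forecasts are quoted on a scale of $k$ levels and the
  true probabilities have a continuous density. There is a transition at $k$ of
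  order $n^{1/3}$. Below it, no strategy matches the honest ranking. Above it,
  the optimal gain is of order $\{\log(k/n^{1/3})/n\}^{2/3}$. When
  $\log n\ll\log k\ll n$ we also find the dependence on the density, and the
  leading constant to within 1.5 per cent.
\end{abstract}

\section{Introduction}

Forecasts of defaults, diagnoses or rainfall are often issued one after
another, each in the knowledge of earlier outcomes, and then pooled and scored
by their empirical AUC. \citet{byrne2016} showed that the AUC is proper for a
batch of independent outcomes, but that a sequential forecaster can always
obtain a perfect score, by placing each new forecast between the past negatives
and the past positives. Carried out by bisection, this takes a further binary
digit for every outcome, whereas forecasts are recorded to a fixed precision.

This paper asks how much incentive to lie remains for an informed forecaster at
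a given precision. Such a forecaster faces a trade-off: moving a forecast away
from its true probability wastes information about the next outcome, but can
improve the ranks of outcomes already seen. We call the largest net gain the
\emph{premium} (section~\ref{sec:setting}).

The main results give its order of magnitude for up to exponentially many
levels (section~\ref{sec:order}), and bound its leading constant on fine scales
between $0.351$ and $0.356$ (section~\ref{sec:constant}). Dishonesty starts to
pay at about $n^{1/3}$ levels. The premium reaches the usual sampling error
$n^{-1/2}$ at about $n^{1/4}$ digits, and is of constant order at about $n$
digits. Some remaining questions are collected in section~\ref{sec:discussion}.

The closest quantitative work concerns adaptive sampling.
\citet{beneliezer2020} used bisection to defeat random sampling, and showed that
a finite range limits the damage; see also \citet{alon2021}. Uniform deviation
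bounds of their kind give a premium of $O(\{\log(k)/n\}^{1/2})$. This is of the
wrong order, as it ignores the cost of lying. The exponent $2/3$ is familiar from
online isotonic regression \citep{kotlowski2016}, and the upper bound in
section~\ref{sec:order} uses the covering and chaining methods of that
literature \citep{rakhlin2014}. Sequential incentives to misreport have been
studied for calibration measures \citep{haghtalab2024,gokul2026}.
\citet{whitehill2016} gave a different attack on the AUC, in which the score
itself is the feedback.

\section{Sequential scoring of binary outcomes}
\label{sec:setting}

\subsection{Strategies}

Let $(\eta_1,Y_1),\ldots,(\eta_n,Y_n)$ be independent and identically
distributed, with $Y_i\in\{0,1\}$ and $\E[Y_i\mid\eta_i]=\eta_i$. We assume
throughout that $\eta_i$ has a continuous density $f$ on $[0,1]$. Write
$\pi=\E[\eta_i]$ and $\xi_i=Y_i-\eta_i$.

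For forecasts $x=(x_1,\ldots,x_n)$, and with $n_0,n_1$ the numbers of negative
and positive outcomes,
\[
  \auc(Y,x)=\frac12+\frac1{2n_0n_1}\sum_{i<j}(Y_i-Y_j)\sgn(x_i-x_j),
\]
taken to be $1/2$ if $n_0n_1=0$. The honest forecast $x=\eta$ is optimal among
those made before any outcome is seen, and its expected score is the theoretical
AUC up to an exponentially small term \citep[Theorems 5 and 2]{byrne2016}.

\begin{definition}
  A \emph{$k$-level strategy} chooses $x_i\in\{1,\ldots,k\}$ as a function of
  $\eta_1,\ldots,\eta_i$, of $Y_1,\ldots,Y_{i-1}$, and of an independent random
  seed. The \emph{premium} is
  \[
    A(n,k)=\sup\E[\auc(Y,x)-\auc(Y,\eta)],
  \]
  where the supremum is over all $k$-level strategies.
\end{definition}

The honest benchmark is not rounded, so the premium can be negative. Below, $c$
and $C$ are positive constants which may depend on $f$ and change from line to
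line, and $n$ is sufficiently large.

\subsection{Pairwise comparisons}

Call a bounded sequence $(c_i)$ \emph{predictable} if $c_i$ is a function of the
whole vector $\eta$, the seed, and $Y_1,\ldots,Y_{i-1}$. We use the following
standard inequality, which also holds conditionally on $\eta$.

\begin{lemma}
  \label{lem:max}
  Let $\mathcal C$ be a finite family of predictable sequences, and let
  $\phi_i(s)$ be either $s^2/8$ or $\frac12\eta_i(1-\eta_i)s^2e^{|s|}$. Then
  \[
    \max_{(c_i)\in\mathcal C}\sum_i\{c_i\xi_i-\phi_i(c_i)\}
  \]
  has expectation at most $\log|\mathcal C|$, and exceeds $\log|\mathcal C|+y$
  with probability at most $e^{-y}$.
\end{lemma}
\begin{proof}
  The second derivative of $\log\E[e^{s\xi_i}\mid\eta_i]$ is at most $1/4$, and
  at most $\eta_i(1-\eta_i)e^{|s|}$. Hence the exponential of each sum has mean
  at most one. Sum over $\mathcal C$, and apply Jensen's or Markov's inequality.
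\end{proof}

By rescaling, if every member has $\sum c_i^2\le m$, then
\begin{equation}
  \label{eq:max}
  \Bigl\|\max_{\mathcal C}\bigl|\textstyle\sum_i c_i\xi_i\bigr|\Bigr\|_2
  \le C\sqrt{m\log(2|\mathcal C|)}.
\end{equation}

The disagreement between $x$ and the honest ranking on a pair is
$d_{ij}=\frac12\{\sgn(x_i-x_j)-\sgn(\eta_i-\eta_j)\}$. The difference in AUC is
$D/(n_0n_1)$, where
\begin{equation}
  \label{eq:D}
  D=\sum_{i<j}(Y_i-Y_j)d_{ij}
   =\sum_{i,j}\xi_id_{ij}-\sum_{i<j}|\eta_i-\eta_j|\,|d_{ij}|.
\end{equation}
We call the last sum the \emph{cost}. For $i<j$, the value of $d_{ij}$ is fixed
before $Y_j$ is seen, so
\begin{equation}
  \label{eq:g}
  \E[D]=\E\sum_{i<j}g_{ij},\qquad
  g_{ij}=\xi_id_{ij}-|\eta_i-\eta_j|\,|d_{ij}|.
\end{equation}

\begin{lemma}
  \label{lem:norm}
  Uniformly over $k$-level strategies,
  \[
    \pi(1-\pi)n^2\,\E[\auc(Y,x)-\auc(Y,\eta)]
    =\{1+O(n^{-1/3})\}\E[D]+O(n^{7/6}\sqrt{\log 2k}).
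  \]
\end{lemma}
\begin{proof}
  Outside an event of probability $2\exp(-2n^{1/3})$, we have
  $\pi(1-\pi)n^2/(n_0n_1)=1+O(n^{-1/3})$. Applying \eqref{eq:max} to the $k$
  possible values of each $x_j$ gives
  $\E|\sum\xi_id_{ij}|\le Cn^{3/2}\sqrt{\log2k}$. This bounds the mean of the
  positive part of $D$, so $\E|D|\le|\E[D]|+Cn^{3/2}\sqrt{\log2k}$.
\end{proof}

These errors are negligible in all of our results, so it suffices to study
$\E[D]$.

\section{The order of the premium}
\label{sec:order}

We begin with a strategy that is honest in its leading digits, and spends the
others on past outcomes. Its use of bisection on blocks follows the lower bound
of \citet{bendavid2009} for online learning.

\begin{example}[Bisection within bins]
  \label{exm:bisect}
  Divide $[0,1]$ into $m$ equal bins, and give them consecutive ranges of
  $2^b-1$ levels. Divide time into $b$ periods of as nearly equal length as
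  possible. When $\eta_i$ falls in a bin, quote the middle of that bin's range.
  At the end of a period, let $S$ be the sum of the bin's $\xi_i$ over that
  period. Keep the part of its range below the middle if $S>0$, and the part
  above otherwise.

  Pairs from different bins have $d_{ij}=0$, so the expected cost is at most
  $Cn^2/m^2$. The terms $\xi_i\sgn(\eta_i-\eta_j)$ have mean zero. What remains
  of \eqref{eq:g} is, for each bin and period, $\frac12\E|S|$ times the expected
  number of later observations in the bin.

  Suppose that $b\ge2$, and that $m$ and $n/(bm)$ exceed a large constant. On at
  least $cm$ bins, both $f$ and $\eta(1-\eta)$ are bounded below. There $S$ has
  variance $\sigma^2\ge cn/(bm)\ge1$ and $\E[S^4]\le4\sigma^4$, so
  $\E|S|\ge\sigma/2$ by H\"older's inequality. Summing over bins and periods,
  \begin{equation}
    \label{eq:bisect}
    \E[D]\ge cn^{3/2}(b/m)^{1/2}-Cn^2/m^2.
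  \end{equation}
\end{example}

With suitable parameters, this is optimal up to a constant factor.

\begin{theorem}
  \label{thm:order}
  Let $L=\log(e+kn^{-1/3})$. There are constants $c,C>0$, depending only on $f$,
  such that for all large $n$,
  \begin{enumerate}
  \item[(i)] if $k\le cn^{1/3}$, then $-Ck^{-2}\le A(n,k)\le-ck^{-2}$, and
  \item[(ii)] if $Cn^{1/3}\le k\le e^n$, then
    $c(L/n)^{2/3}\le A(n,k)\le C(L/n)^{2/3}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For the lower bound in (i), round $\eta_i$ into $k$ equal bins. For that in
  (ii), use \eqref{eq:bisect} with $b=\lfloor c_1L\rfloor$ and
  $m=\lceil C_1(n/b)^{1/3}\rceil$. First take $C_1$ so large that the positive
  term dominates, and then $c_1<1$ so small that $n/(bm)$ is large. If
  $kn^{-1/3}$ is large enough, then $b\ge2$ and $m2^b\le k$.

  For the upper bounds, let $z_i=\int_0^{\eta_i}f$. These are uniform, and
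  $|\eta_i-\eta_j|\ge a|z_i-z_j|$ with $a=1/\max f$. Let
  $r_i=\frac12+\frac1{2n}\sum_j\sgn(x_i-x_j)$, and define $r_i^\circ$ likewise
  from $\eta$. Then $\sum_jd_{ij}=n(r_i-r_i^\circ)$, and the cost is at least
  $an$ times
  \[
    \sum_i z_i(r_i^\circ-r_i)=\tfrac12\sum_i(r_i-z_i)^2
    -\tfrac12\sum_i(r_i^\circ-z_i)^2+\tfrac12\sum_i\{(r_i^\circ)^2-r_i^2\}.
  \]
  The second sum on the right has bounded mean. If level $l$ is quoted $m_l$
  times, the third is $\sum_l(m_l^3-m_l)/(12n^2)\ge n/(12k^2)-1$. Also
  $\E[\xi_i(r_i^\circ-z_i)]=0$. Therefore
  \[
    \frac{\E[D]}n\le\E\sup_\varphi\sum_i
    \Bigl[\xi_i\{\varphi(x_i)-z_i\}-\frac a2\{\varphi(x_i)-z_i\}^2\Bigr]
    -\frac{an}{24k^2}+C,
  \]
  where $\varphi$ ranges over nondecreasing maps $\{1,\ldots,k\}\to[0,1]$.

  Let $\varphi_m$ be $\varphi$ rounded down to multiples of $1/m$. There are at
  most $\binom{k+m}m\le e^{H}$ such maps, where $H=m\log\{e(1+k/m)\}$. Since
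  $(\varphi-z)^2\ge\frac12(\varphi_m-z)^2-m^{-2}$, Lemma~\ref{lem:max} bounds the
  expected supremum by
  \[
    CH+Cn/m^2+\E\sup_\varphi\sum_i\xi_i(\varphi-\varphi_m)(x_i).
  \]
  For $s\ge1$, the increment $\varphi_{2^sm}-\varphi_{2^{s-1}m}$ is bounded by
  $2^{-s}/m$, and is one of at most $\exp(2^sH)$ maps. Summing \eqref{eq:max}
  over $s$, the last term is at most $C\sqrt{nH}/m\le C(H+n/m^2)$. Taking
  $m=\lceil(n/L)^{1/3}\rceil$ gives $H\le CmL$, and so
  \[
    \E[D]\le Cn^{4/3}L^{2/3}-cn^2/k^2.
  \]
  Both upper bounds now follow from Lemma~\ref{lem:norm}.
\end{proof}

Just above the transition the premium is far smaller than $n^{-1/2}$. It is
nevertheless decisive in a competition, where all entrants are scored on the
same outcomes.

\begin{proposition}
  If $k\ge Cn^{1/3}$, there is a $k$-level strategy for which
  $\auc(Y,x)>\auc(Y,\eta)$ with probability $1-O(n^{-1/3})$.
\end{proposition}
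\begin{proof}
  Use Example~\ref{exm:bisect} with $b=2$ and $m=\lceil C_1n^{1/3}\rceil$. With
  probability $1-o(n^{-1})$, every bin has at most $Cn/m$ observations, and each
  of the $cm$ bins singled out there has at least $cn/m$ in each period.
  Condition on such an $\eta$. The calculation of \eqref{eq:bisect} gives
  $\E[D\mid\eta]\ge cn^{4/3}$ for large $C_1$. The bins contribute
  independently, and by \eqref{eq:max} and \eqref{eq:D} each contribution has
  $L^2$ norm at most $C(n/m)^{3/2}+Cn^2/m^3\le Cn$. The variance is thus
  $O(n^{7/3})$, and Chebyshev's inequality applies.
\end{proof}

\section{The leading constant}
\label{sec:constant}

Throughout this section $n\to\infty$, with
\begin{equation}
  \label{eq:regime}
  \log k/\log n\to\infty,\qquad \log k/n\to0.
\end{equation}
The density enters through
\[
  I(f)=\int_0^1\{p(1-p)\}^{2/3}f(p)^{4/3}\,dp.
\]
For both bounds we divide $[0,1]$ into \emph{windows} of a fixed width
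$\delta\le1/4$, which tends to zero at the end of the argument. Constants may
depend on $\delta$.

\subsection{A nearly optimal strategy}

Example~\ref{exm:bisect} uses each digit inefficiently, and ignores the
variation of $\eta_i$ within a bin. Both defects are addressed by the posterior
matching scheme for channels with feedback \citep{horstein1963,shayevitz2011},
run here with no message being sent.

\begin{lemma}
  \label{lem:match}
  Fix $\eta_1,\ldots,\eta_m\in[\delta,1-\delta]$, numbers $q_i\in[0,1]$, and
  $0\le\mu_i\le\mu\le\delta/2$. One can sequentially quote $x_i\in[0,1]$, and
  then select a random open interval $G\subseteq[0,1]$ containing no $x_i$, with
  the following properties. The indicators $s_i$ that $x_i$ is above $G$ satisfy
  \[
    \E[s_i]=q_i,\qquad \E[\xi_is_i]=\mu_iq_i(1-q_i),\qquad
    \bigl\|\textstyle\sum_i\xi_is_i\bigr\|_2\le m\mu+\sqrt m,
  \]
  and $Z=-\log|G|$ satisfies $\|Z\|_2\le C\{m\mu^2+\log(m+2)\}$ and
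  \[
    \E[Z]\le(1+C\mu)\sum_i\frac{\mu_i^2q_i(1-q_i)}{2\eta_i(1-\eta_i)}+\log(m+1).
  \]
\end{lemma}
\begin{proof}
  Consider an auxiliary model in which $\Theta$ is uniform on $[0,1]$, $x_i$ is
  the $q_i$-quantile of its posterior given $Y_1,\ldots,Y_{i-1}$, and $s_i$
  indicates $x_i>\Theta$. Given $\Theta$ and the past, let $Y_i$ have mean
  $\eta_i+\mu_i(s_i-q_i)$. Given the past outcomes alone, $s_i$ has mean $q_i$
  and $Y_i$ has mean $\eta_i$. The outcomes therefore have their true
  distribution, and the forecaster can reproduce the auxiliary model by drawing
  $\Theta$ from the final posterior. The claims about $s_i$ follow by
  conditioning on $\Theta$ and the past.

  The $x_i$ cut $[0,1]$ into at most $m+1$ intervals. Let $G$ be the one
  containing $\Theta$, and $P$ its posterior probability. The posterior density
  is constant on $G$, so $Z$ is $-\log P$ plus the log likelihood ratio at
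  $\Theta$. The first term has mean at most $\log(m+1)$, and exceeds $y$ with
  probability at most $(m+1)e^{-y}$. The second has increments of size $O(\mu)$,
  whose means given $\Theta$ and the past are the Kullback--Leibler divergences
  $\{1+O(\mu)\}\mu_i^2(s_i-q_i)^2/\{2\eta_i(1-\eta_i)\}$. This gives both bounds
  on $Z$.
\end{proof}

\begin{proposition}
  \label{prop:lower}
  Under \eqref{eq:regime}, there are $k$-level strategies with
  \[
    \E[D]\ge\{(25/578)^{1/3}-o(1)\}\,I(f)\,n^{4/3}(\log k)^{2/3}.
  \]
\end{proposition}
\begin{proof}
  We construct forecasts in $[0,1]$, to be rounded up to multiples of $1/k$. Put
  $h=(\log k/n)^{1/3}$. Call a window \emph{usable} if it lies in
  $[\delta,1-\delta]$ and $\inf f>0$ on it. For such a window take
  \begin{equation}
    \label{eq:lambda}
    \lambda^3\sim(1-\delta)\,\frac{1250}{17}\,\frac{\inf p(1-p)}{\sup f}\,h^3,
  \end{equation}
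  with the extrema over the window, so that bins of width $2\lambda/5$ tile it.
  At time $i$, writing $\tau=1-i/n$, the bins have width $\lambda w$, where
  \[
    w=2/5\quad(3/5<\tau\le1),\qquad w=1/5\quad(1/5<\tau\le3/5).
  \]

  Each bin owns an interval of forecasts, initially its own middle third. Divide
  time into $J$ nearly equal epochs, with $J$ a fixed multiple of five. In each
  epoch with $\tau>1/5$, each bin applies Lemma~\ref{lem:match} to its
  observations, rescaled to its interval, with
  \[
    \mu_i=\lambda\tau,\qquad q_i=\tfrac12+y_i/\mu_i,
  \]
  where $y_i$ is $\eta_i$ minus the centre of the bin. Its interval is then
  replaced by the middle third of $G$. When a bin is halved, its halves receive
  the middle thirds of the corresponding halves of its interval. In the last
  fifth of the time, each bin is mapped onto its interval by an increasing affine
  map. An unusable window is mapped in this way onto its middle third
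  throughout.

  \emph{The gain before rounding.} Only pairs $i<j$ which share a bin at time
  $i$, with $\tau>1/5$, can have $d_{ij}\ne0$. If they lie in different epochs,
  $x_i>x_j$ exactly when $s_i=1$. Measuring $y_j$ from the same centre,
  \begin{align*}
    \E[g_{ij}\mid\eta]
    &=\mu_iq_i(1-q_i)+(y_i-y_j)(q_i-\tfrac12)-\tfrac12|y_i-y_j|\\
    &=\mu_i/4-y_iy_j/\mu_i-\tfrac12|y_i-y_j|.
  \end{align*}
  Within a bin $\eta_i$ is asymptotically uniform, so this averages to
  $\lambda\{\tau/4-w/6+o(1)\}$. Up to $O(n^2h^2/J)$, these pairs contribute
  \begin{equation}
    \label{eq:gain}
    n^2\lambda^2\int f^2\,\int_{1/5}^1\tau w\Bigl(\frac\tau4-\frac w6\Bigr)d\tau
    =\frac{n^2\lambda^2}{50}\int f^2,
  \end{equation}
  where $f^2$ is integrated over the window.

  \emph{The precision used.} With probability $1-o(n^{-2})$, the number of
  observations and the sum of $\mu_i^2q_i(1-q_i)=\mu_i^2/4-y_i^2$, in every bin
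  and epoch, are within a factor $1+o(1)$ of their means. Condition on such an
  $\eta$. Minus the logarithm of the length of a final interval is $O(\log n)$
  plus a sum of fewer than $J$ independent variables $Z$, each of $L^2$ norm at
  most $C\log(k)/J$. The mean of this sum is at most $1+o(1)$ times
  \[
    \frac{n\lambda^3\sup f}{\inf p(1-p)}
    \int_{1/5}^1w\Bigl(\frac{\tau^2}8-\frac{w^2}{24}\Bigr)d\tau
    \sim(1-\delta)\log k,
  \]
  as the integral is $17/1250$. Say that an initial bin \emph{fails} if either
  of its final intervals is shorter than $n/k$. By Chebyshev's inequality, this
  has probability at most $C/J$.

  \emph{The remaining terms.} Rounding never affects comparisons between
  different initial bins or windows. Outside failed bins it affects only pairs
  in the same bin and epoch with $\tau>1/5$, and pairs with
  $|\eta_i-\eta_j|\le1/n$. The expected number of the latter is $O(n)$.

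  For the rounded strategy, \eqref{eq:max} shows that the sum of $g_{ij}$ over
  $m$ times $i$ determined by $\eta$, in the initial bin of $j$, has $L^2$ norm
  at most $C(\sqrt{m\log k}+mh)$. Hence the pairs within epochs contribute at
  most $Cn^2h^3/\sqrt J$ per bin in absolute mean, and the other pairs have a
  total of $L^2$ norm at most $Cn^2h^3$ per bin. By Lemma~\ref{lem:match} the
  latter bound also holds before rounding. By Cauchy--Schwarz, failure changes
  the expectation by at most $Cn^2h^3/\sqrt J$ per bin.

  There are $O(1/h)$ bins, so the total error is $O(n^2h^2/\sqrt J)$. Insert
  \eqref{eq:lambda} in \eqref{eq:gain}, sum over windows, and let $J\to\infty$
  and then $\delta\to0$. The resulting constant is
  $(1250/17)^{2/3}/50=(25/578)^{1/3}$.
\end{proof}

\subsection{A bound for all strategies}

Suppose that $T$ outcomes and a precision $B$ remain. The rate in
Theorem~\ref{thm:order} suggests valuing each future forecast at
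\[
  \psi(T,B)=\kappa T^{1/3}B^{2/3}.
\]
We take $\kappa=(9/200)^{1/3}$, and show that every gain is paid for by a fall
in this potential. The function $\psi$ is increasing and concave, with partial
derivatives $\psi_T=\psi/(3T)$ and $\psi_B=2\psi/(3B)$. The value of $\kappa$
comes from the following inequality.

\begin{lemma}
  \label{lem:calc}
  For $T,B,M>0$, let $\theta=\min(1,M\psi_B/T)$ and
  \[
    Q(W)=\frac{1-\theta}{2T}\Bigl(\frac{M^2}{4\theta}-W^2\Bigr).
  \]
  Then $\int\{Q(W)-\psi\}_+\,dW\le MT\psi_T$.
\end{lemma}
\begin{proof}
  We may assume $\theta<1$, so that $M^2=50\theta^2T\psi$. Put $s=5\theta$ and
  $p=(s-1)(4-s)$. Then $Q(0)-\psi=p\psi/4$, and we may assume $p>0$. The
  integral is $\frac13p\psi\,[Tp\psi/\{2(1-\theta)\}]^{1/2}$, and on squaring,
  the claim becomes
  \[
    p^3/(p+4)\le4s/5.
  \]
  If $s\le2.3$, then $p\le2.21$, so $p^2/(p+4)<4/5$; also $p=s-(s-2)^2\le s$. If
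  $s>2.3$, then $p\le9/4$ gives $p^3/(p+4)\le1.8225<4s/5$.
\end{proof}

We also need a cruder bound, in order to discard some pairs.

\begin{lemma}
  \label{lem:crude}
  For any $j$, and any $S\subseteq\{1,\ldots,j-1\}$ and $\gamma>0$ determined by
  $\eta$,
  \[
    \E\Bigl[\sum_{i\in S}g_{ij}\Bigm|\eta\Bigr]
    \le\frac{\log k}{8\gamma}+\sum_{i\in S}(\gamma-|\eta_i-\eta_j|)_+.
  \]
  In particular, the pairs within a fixed set of $m$ times contribute at most
  $Cm^{4/3}(\log k)^{2/3}$ to \eqref{eq:g}, with $C$ depending only on a bound
  for the density.
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:max} to $c_i=8\gamma d_{ij}$, with each of the $k$ levels
  in place of $x_j$, and use $d_{ij}^2\le|d_{ij}|\le1$. For the last claim take
  $\gamma=(\log k/m)^{1/3}$.
\end{proof}

The main observation is that a dyadic interval of levels is cheap to describe
once a forecast has fallen in it, since we need only name that time and the
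length of the interval. (Experts are indexed by times in a similar way by
\citealp{bendavid2009}.) Digits can therefore be exploited only before they are
first quoted.

\begin{proposition}
  \label{prop:upper}
  Under \eqref{eq:regime}, uniformly over $k$-level strategies,
  \[
    \E[D]\le\{\kappa+o(1)\}\,I(f)\,n^{4/3}(\log k)^{2/3}.
  \]
\end{proposition}
\begin{proof}
  Breaking all ties by time order or its reverse, according to one fair coin,
  preserves $\E[D]$ and uses $kn$ levels. By \eqref{eq:regime}, we may thus
  assume that there are no ties and that $k$ is a power of two.

  \emph{Step 1: one window.} For pairs in different windows, use
  Lemma~\ref{lem:crude} with $\gamma$ the distance from $\eta_j$ to the boundary
  of its window. They contribute at most
  \[
    n\,\E\min\{n,\log(k)/(8\gamma)\}=O\{n\log k\,\log(n/\log k)\},
  \]
  which is negligible. Now condition on which window contains each $\eta_i$, and
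  consider a window of probability $P>0$. Observations outside it can be treated
  as part of the seed. Taking suprema over the window, put
  \[
    a=\frac{P}{(1+\delta)\sup f},\qquad v=\sqrt\delta+\sup p(1-p),\qquad
    B_0=\frac v{a^2}\log k.
  \]
  The window contains $n'\sim nP$ observations, except with exponentially small
  probability. We will show that their pairs satisfy
  \begin{equation}
    \label{eq:goal}
    a^{-1}\,\E\sum g_{ij}\le\{1+o(1)\}\,n'\psi(n',B_0).
  \end{equation}
  This suffices, because the sum of $P^{4/3}v^{2/3}a^{-1/3}$ over windows tends
  to $I(f)$ as $\delta\to0$.

  From now on write $n$ for $n'$, and put $h=(B_0/n)^{1/3}$, so that
  $n\psi(n,B_0)=\kappa n^2h^2$. Let $z_i$ be the conditional distribution
  function evaluated at $\eta_i$, and let $\zeta_i=\xi_i/a$. The $z_i$ are
  independent and uniform, and
  \[
    g_{ij}/a\le\zeta_id_{ij}-(1+\delta)|z_i-z_j|\,|d_{ij}|.
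  \]

  Fix $0<\eps<\delta/8$, and write $C_\eps$ for constants that may depend on it.
  By Lemma~\ref{lem:max}, all members of a predictable family $\mathcal C$
  satisfy
  \begin{align}
    \sum c_i\zeta_i&\le\frac\eps n\sum c_i^2+C_\eps n\log n
    &&\text{if }|\mathcal C|\le n^C,\label{eq:cheap}\\
    \sum c_i\zeta_i&\le\frac12\sum c_i^2+\frac v{a^2}\log|\mathcal C|+C\log n
    &&\text{if all }|c_i|\le2,\label{eq:sharp}
  \end{align}
  except with probability smaller than any prescribed power of $1/n$. For
  \eqref{eq:sharp}, use the coefficients $ac_i/v$. These are at most
  $2\sqrt\delta$ in size, and $\eta_i(1-\eta_i)e^{2\sqrt\delta}\le v$. All our
  sums are polynomially bounded, so we ignore such exceptional events.

  Divide time into epochs, with $\lfloor(1-\eps)^ln\rfloor$ times remaining
  after the $l$th. As soon as $(1-\eps)^l\le\eps$, let the rest form a final
  epoch. By Lemma~\ref{lem:crude}, pairs within epochs contribute at most
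  $C\eps^{1/3}n^2h^2$. Below, $i$ ranges over times outside the final epoch, and
  \emph{later} means in a later epoch than $i$. Let $N_i\ge\eps n/2$ be the
  number of later times, and $R_i$ the number of later forecasts below $x_i$.

  \emph{Step 2: a partition of the levels.} Call a dyadic interval of levels
  \emph{heavy} if it contains more than $\eps nh$ of the $n$ forecasts. Heavy
  intervals form a tree with at most $1/(\eps h)$ leaves. Call an edge
  \emph{plain} if the child is the only heavy half of the parent, and the two
  are first visited in the same epoch. At most $C_\eps/h$ edges are not plain,
  since the number of epochs is bounded.

  Cut the maximal paths of plain edges into \emph{chains}. Starting from an
  interval $U$, stop at the first $U'$ for which $U\setminus U'$ contains more
  than $\eps nh$ forecasts, or at the end of the path. The sets $U\setminus U'$,
  together with the remaining non-heavy halves of heavy intervals, partition the
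  levels into at most $C_\eps/h$ \emph{pieces}. Each contains at most $2\eps nh$
  forecasts.

  Let $\bar R_i$ count the later forecasts below $x_i$ that lie outside its
  piece, and put $V_i=\bar R_i-N_iz_i$. We can write
  $\sum_i\zeta_i(R_i-\bar R_i)$ as a sum over $j$, whose $j$th term adds
  $\zeta_i$ over those $i$ in earlier epochs with $x_i$ above $x_j$ and in its
  piece. Each term has at most $2\eps nh$ summands, and comes from a predictable
  family of size $O(nk^3)$. Truncating the members of this family after
  $2\eps nh$ summands, \eqref{eq:max} gives
  \[
    \E\sum_i\zeta_i(R_i-\bar R_i)\le Cn\sqrt{\eps nh\log k}\le C\sqrt\eps\,n^2h^2.
  \]

  Let $R_i^\circ$ count the later $z_j$ below $z_i$. Summing over later $j$, we
  have $\sum_jd_{ij}=R_i-R_i^\circ$, and also
  $\E[\zeta_i(R_i^\circ-N_iz_i)]=0$. The number of later $z_j$ in every interval
  is within $\Delta=C\sqrt{n\log n}=o(nh)$ of its mean. At least
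  $|R_i-R_i^\circ|$ of them, all on one side of $z_i$, have $|d_{ij}|=1$, so
  \[
    \sum_j|z_i-z_j|\,|d_{ij}|
    \ge\int_0^\infty(|R_i-R_i^\circ|-\Delta-N_is)_+\,ds
    \ge\frac{(|V_i|-3\eps nh)_+^2}{2N_i}.
  \]
  Since $(1+\delta)(|V|-y)_+^2\ge(1+\delta/2)V^2-Cy^2$, the left side of
  \eqref{eq:goal} is at most $C\eps^{1/3}n^2h^2$ plus the expectation of
  \begin{equation}
    \label{eq:main}
    \sum_i\Bigl\{\zeta_iV_i-\Bigl(1+\frac\delta2\Bigr)\frac{V_i^2}{2N_i}\Bigr\}.
  \end{equation}

  \emph{Step 3: the gain along a chain.} For a chain from $U$ to $U'$, let
  $t\le t'$ be their first visit times, which lie in one epoch. Let $N$ be the
  number of times after that epoch, and let $M$ and $M_0$ count the forecasts at
  those times that are in $U'$ and below $U$, respectively. Call $i$ \emph{live}
  for the chain if $t\le i<t'$, $x_i\in U$ and $M>0$.

  The times which are live for no chain fall into at most $C_\eps/h$ groups on
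  which $\bar R_i$ and $N_i$ are constant. To form these, separate them by piece
  and epoch. In a chain's piece, separate also the times before $t'$, those
  after $t'$ with $x_i$ below $U'$, and those after $t'$ with $x_i$ above $U'$.
  Now $x_i\in U$ exactly when $i\ge t$ and $x_i$ lies in the dyadic interval of
  length $|U|$ containing $x_t$, and similarly for any visited dyadic interval.
  For fixed $t$ and $|U|$ this condition is predictable, and there are fewer than
  $n$ dyadic lengths. Hence $(V_i)$, restricted to any one group, belongs to a
  fixed predictable family of size $n^C$, and \eqref{eq:cheap} applies.

  For a chain with $M>0$, put
  \[
    T=n-t+1,\qquad B=\frac v{a^2}\log|U|,\qquad
    b=\frac v{a^2}\log\frac{|U|}{|U'|}.
  \]
  Evaluate $\psi$ and its derivatives at $(T,B)$, and take $\theta$ and $Q$ from
  Lemma~\ref{lem:calc}. Note that $N\le T\le(1+2\eps)N$. At live times,
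  \[
    V_i=\pm M/2+W_i,\qquad W_i=M_0+M/2-Nz_i,
  \]
  with the sign positive when $x_i$ is above $U'$. Write
  \[
    V_i=\theta Tc_i+(1-\theta)W_i,\qquad c_i=\frac{\pm M/2+\theta W_i}{\theta T}.
  \]
  The second term does not involve the sign, so \eqref{eq:cheap} applies to it
  too. It vanishes unless $\theta<1$, in which case $M<T/\psi_B\le Cnh$ and
  $W_i^2\le2V_i^2+Cn^2h^2$. All these uses of \eqref{eq:cheap} add up to at most
  \[
    \frac{2\eps}n\sum_iV_i^2+C\eps n^2h^2+\frac{C_\eps n\log n}h.
  \]
  The first term is absorbed by the $\delta/2$ in \eqref{eq:main}, and the last
  is $o(n^2h^2)$ by \eqref{eq:regime}.

  To describe $(c_i)$ we must also give the position of $U'$ within $U$. For
  each value of $|U|/|U'|$, this gives a predictable family of size
  $n^C|U|/|U'|$. Moreover $|c_i|\le1$ if $\theta=1$, and
  $|c_i|\le1+1/(2\psi_B)\le2$ otherwise. So \eqref{eq:sharp} applies. Using
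  $\theta T\le M\psi_B$ and the identity
  $\theta Tc_i^2/2-V_i^2/(2T)=Q(W_i)$, which holds for either sign, we obtain
  \[
    \sum_{\rm live}\Bigl(\theta Tc_i\zeta_i-\frac{V_i^2}{2N}\Bigr)
    \le M\psi_Bb+\sum_{\rm live}Q(W_i)+Cn\log n.
  \]

  If the chain has $m$ live times, then
  \[
    \sum_{\rm live}Q(W_i)\le m\psi+\sum_{t\le i<t'}\{Q(W_i)-\psi\}_+.
  \]
  For each of the $n^C$ choices of $(t,t',|U|,M,M_0)$, the last sum has
  independent terms, bounded by $C_\eps nh^2$. As $W_i$ is uniform on an interval
  of length $N$, Lemma~\ref{lem:calc} bounds their means by $M\psi_TT/N$. By the
  Chernoff bound, simultaneously for all choices, the sum is at most
  $(1+C\eps)M\psi_T(t'-t)+C_\eps nh^2\log n$. It follows that \eqref{eq:main} is
  at most
  \begin{equation}
    \label{eq:charge}
    (1+C\eps)\sum_{\rm chains}\bigl[M\{\psi_T(t'-t)+\psi_Bb\}+m\psi\bigr]
    +\{C\eps+o(1)\}n^2h^2.
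  \end{equation}

  \emph{Step 4: summing the potential.} For any heavy interval $U$, let
  $\Psi(U)=\psi(T,B)$, with $T$ and $B$ defined from its first visit and length
  as above. This decreases down the tree, and by concavity
  \[
    \psi_T(t'-t)+\psi_Bb\le\Psi(U)-\Psi(U').
  \]
  Charge $\Psi(U)-\Psi(U')$ to every forecast in $U'$, and $\Psi(U)$ to every
  live forecast of the chain. These charges cover the sum in \eqref{eq:charge}.
  For a given $x_j$, the chains with $x_j\in U'$ are edge-disjoint parts of one
  path from the root. It is live for at most one chain, which lies below all of
  these. Its charges therefore total at most the value $\psi(n,B_0)$ at the root.
  Summing over $j$ and letting $\eps\to0$ proves \eqref{eq:goal}.
\end{proof}

Together, the two bounds give our second main result.

\begin{theorem}
  \label{thm:constant}
  Under \eqref{eq:regime}, for all sufficiently large $n$,
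  \[
    0.351\le\frac{\pi(1-\pi)}{I(f)}\Bigl(\frac n{\log k}\Bigr)^{2/3}A(n,k)\le0.356.
  \]
\end{theorem}
\begin{proof}
  Combine Propositions~\ref{prop:lower} and~\ref{prop:upper} with
  Lemma~\ref{lem:norm}, noting that $0.351^3<25/578$ and $9/200<0.356^3$.
\end{proof}

\begin{example}
  If the true probabilities are uniform, the theoretical AUC is $5/6$ and
  $I(f)/\{\pi(1-\pi)\}=4\Gamma(5/3)^2/\Gamma(10/3)\approx1.173$. Under
  \eqref{eq:regime}, the premium is eventually between $0.41$ and $0.42$ times
  $(\log k/n)^{2/3}$.
\end{example}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:order} suggests a remedy for the organiser of a sequential
competition: restrict forecasts to a small multiple of $n^{1/3}$ levels. Honest
rounding then costs only $O(n^{-2/3})$, and no strategy exceeds the unrounded
honest score in expectation. This does not make the score exactly proper, since
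honest rounding need not be optimal among $k$-level strategies. The assumption of
a density also matters, as outcomes with equal probabilities can be reordered at
no cost.

We have not determined the exact constant in Theorem~\ref{thm:constant}, nor
shown that the ratio converges. The strategy of Proposition~\ref{prop:lower}
narrows its bins as time runs out, but it can do so only by subdividing them,
because later forecasts must stay inside the intervals already selected. The
potential $\psi$ takes no account of this restriction, and closing the gap may
require finding the best sequence of subdivisions. The constant for polynomial
$k$ is also open. There, naming a time costs as much as naming a level, and
Theorem~\ref{thm:order} suggests that $\log k$ should be replaced by
$\log(k/n^{1/3})$.

\end{document}
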